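\documentclass[a4paper,11pt,reqno]{article}
\usepackage{amsmath,amsthm,amssymb,cite}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\Lip}{Lip}
\newcommand{\Sp}{\ensuremath{(\mathrm{S}_+)}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\begin{document}

\begin{center}
{\large\bf The Exact Class of Viscosity Terms for the General Viscosity\\ Implicit Midpoint Rule}

\vspace{.3cm}
Claude. Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract:} The general viscosity implicit midpoint rule
$x_{n+1}=\alpha_n\gamma Qx_n+(I-\alpha_nB)S\big(\frac{x_n+x_{n+1}}2\big)$
for a nonexpansive mapping $S$ of a Hilbert space is known to converge strongly when $B$ is strongly positive and $\gamma Q$ has a sufficiently small Lipschitz constant. For arbitrary Lipschitz mappings $B$ and $Q$ we replace these hypotheses by a necessary and sufficient one. The bounded sequences generated by the rule converge strongly to the unique solution of the associated variational inequality, for all $S$ and all parameters with $\alpha_n\to0$ and $\sum\alpha_n=\infty$, if and only if $B-\gamma Q$ is strictly pseudomonotone and belongs to Browder's class \Sp. The condition \Sp{} alone is equivalent to the relative norm compactness of all these sequences. We also prove boundedness under conditions that include the known case. In particular, we settle the limiting value of $\gamma$ for self-adjoint $B$, and we show that strong positivity of $B$ is necessary when $Q$ is constant. Applications to variational inequalities, integral equations and periodic solutions are given.

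\section{Introduction}

In what follows $H$ is a real Hilbert space with inner product $\ip{\cdot}{\cdot}$ and norm $\|\cdot\|$. The symbols $\to$ and $\rightharpoonup$ stand for strong and weak convergence. A mapping $S:H\to H$ is \emph{nonexpansive} if its Lipschitz constant $\Lip(S)$ is at most $1$, a \emph{contraction} if $\Lip(S)<1$, and \emph{firmly nonexpansive} if $2S-I$ is nonexpansive. Its fixed point set is written $\Fix(S)$. A mapping $F:H\to H$ is called
\begin{itemize}
\item \emph{strongly monotone} with constant $c>0$ if $\ip{Fx-Fy}{x-y}\ge c\|x-y\|^2$ for all $x,y$ (a bounded linear operator with this property is called \emph{strongly positive});
\item \emph{strictly pseudomonotone} \cite{KS} if $x\ne y$ and $\ip{Fx}{y-x}\ge0$ imply $\ip{Fy}{y-x}>0$;
\item \emph{of class} \Sp{} \cite{Browder83} if $u_k\rightharpoonup u$ and $\limsup_k\ip{Fu_k}{u_k-u}\le0$ imply $u_k\to u$.
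\end{itemize}
The first property implies the other two.

To single out one fixed point of a nonexpansive mapping $S$, Moudafi \cite{Moudafi} replaced the anchor in Halpern's iteration \cite{Halpern} by a contraction $Q$:
\begin{equation}\label{moudafi}
x_{n+1}=\alpha_nQx_n+(1-\alpha_n)Sx_n,\qquad n\ge0 .
\end{equation}
Xu \cite{Xu04} proved that \eqref{moudafi} converges strongly when $\{\alpha_n\}\subset(0,1)$ satisfies
\begin{enumerate}
\item[(C1)] $\alpha_n\to0$;
\item[(C2)] $\sum_n\alpha_n=\infty$;
\item[(C3)] $\sum_n|\alpha_{n+1}-\alpha_n|<\infty$ or $\alpha_{n+1}/\alpha_n\to1$.
\end{enumerate}
Marino and Xu \cite{MX} studied the scheme $x_{n+1}=\alpha_n\gamma Qx_n+(I-\alpha_nB)Sx_n$, in which $B$ is strongly positive with constant $\bar\gamma$, $Q$ is a contraction with constant $\alpha$, and $0<\gamma<\bar\gamma/\alpha$. Its limit is the solution of the variational inequality
\begin{equation}\label{VI}
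z\in\Fix(S),\qquad \ip{(B-\gamma Q)z}{x-z}\ge0\quad\text{for all }x\in\Fix(S).
\end{equation}
Nonlinear strongly monotone $B$ were treated by Yamada \cite{Yamada} and Tian \cite{Tian}.

Alghamdi \emph{et al.} \cite{AASX} carried the implicit midpoint rule over from differential equations to nonexpansive mappings, and Xu, Alghamdi and Shahzad \cite{XAS} combined it with \eqref{moudafi}. Rizvi \cite{Rizvi} then introduced the \emph{general viscosity implicit midpoint rule}
\begin{equation}\label{rule}
x_{n+1}=\alpha_n\gamma Qx_n+(I-\alpha_nB)S\Big(\frac{x_n+x_{n+1}}2\Big),\qquad n\ge0 .
\end{equation}
His main result \cite[Theorem 3.1]{Rizvi} says that \eqref{rule} converges strongly to the unique solution of \eqref{VI} under (C1)--(C3), for $B$ and $Q$ as in \cite{MX} with $\gamma\alpha<\bar\gamma<\gamma\alpha+1$. Other implicit rules and a Banach space version appear in \cite{KeMa,YSL,LCS}.

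The hypotheses of such theorems have been weakened in two ways. First, (C3) is not needed when the underlying step is averaged or strongly quasi-nonexpansive \cite{Suzuki,AK}. Sulaver \cite{Sulaver} recently proved a result of this kind for an implicit viscosity scheme with a contraction. Second, the viscosity term can be more general. Suzuki \cite{SuzukiMK} allowed Meir--Keeler contractions in \eqref{moudafi}, and in that case $I-Q$ is still uniformly monotone. The results known to us that dispense with uniform monotonicity impose other restrictions. For example, Ogura and Yamada \cite{OY} assume that $H$ is finite dimensional and $\Fix(S)$ is bounded (see also \cite{YY}), while the condition of Attouch and Czarnecki \cite{AC} and its operator versions \cite{Diag} tie the parameters to the geometry of the constraint.

The purpose of this paper is to determine exactly which viscosity terms make \eqref{rule} work for all nonexpansive mappings. For arbitrary Lipschitz $B$ and $Q$, Theorem \ref{main} shows that the conclusion of Rizvi's theorem holds for all bounded sequences generated under (C1) and (C2) if and only if $B-\gamma Q$ is strictly pseudomonotone and of class \Sp. Boundedness is automatic if $S$ has bounded range or $B-\gamma Q$ is quadratically coercive, and so it is automatic under the hypotheses of \cite{Rizvi}. In general it has to be assumed (Remark \ref{unb}).

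The main work lies in Theorem \ref{compact}, which identifies \Sp{} with compactness of the iterates and involves no monotonicity. The usual recursive inequality for $\|x_n-z\|^2$ is not available here (Remark \ref{nonuniform}), and we estimate the measure of noncompactness of the whole sequence instead. For the converse we construct a divergent iteration for every Lipschitz viscosity term outside \Sp. Two ideas are borrowed. Lemma \ref{select} is a form of Maing\'e's subsequence technique \cite{Mainge}. Turning a vector through a right angle by many small steps, with little loss of norm, is the device behind the counterexamples of Genel and Lindenstrauss \cite{GL} and Hundal \cite{Hundal}.

\section{Preliminaries}

From now on $B,Q:H\to H$ are Lipschitz mappings and $\gamma>0$. We do not require $B$ to be linear unless we say so. We put
\[
F=B-\gamma Q
\]
and fix $L\ge1$ with $\Lip(B)+\gamma\Lip(Q)\le L$. A sequence $\{\alpha_n\}\subset(0,1)$ is \emph{admissible} if it satisfies (C1) and (C2). An \emph{orbit} is any sequence $\{x_n\}$ that satisfies \eqref{rule}.

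For a nonempty closed convex set $D$, let $P_D$ be the metric projection onto $D$ and let $d(x,D)=\|x-P_Dx\|$. The mapping $P_D$ is firmly nonexpansive. The point $P_Dx$ is the unique $p\in D$ with $\ip{x-p}{w-p}\le0$ for all $w\in D$, and consequently
\begin{equation}\label{proj}
\|P_Dx-w\|^2\le\|x-w\|^2-\|x-P_Dx\|^2,\qquad w\in D .
\end{equation}

\begin{lemma}[see \cite{BC}]\label{standard}
\begin{enumerate}
\item[(i)] If $S:H\to H$ is nonexpansive, then $\Fix(S)$ is closed and convex, and it is nonempty when $S(H)$ is bounded. If $u_k\rightharpoonup u$ and $u_k-Su_k\to0$, then $u\in\Fix(S)$.
\item[(ii)] If closed convex sets $D_1\supset D_2\supset\cdots$ have nonempty intersection $D$, then $P_{D_k}x\to P_Dx$ for every $x\in H$.
\end{enumerate}
\end{lemma}

The next lemma shows that the steps of \eqref{rule} are uniquely solvable as soon as $\alpha_n\le1/(2L)$.

\begin{lemma}\label{wellposed}
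Let $S$ be nonexpansive, $0\le a\le1/(2L)$ and $x\in H$. The equation
\[
x^+=a\gamma Qx+(I-aB)S\Big(\frac{x+x^+}2\Big)
\]
has exactly one solution $x^+=:T_{S,a}x$. This solution depends continuously on $(S,a,x)$, where the mappings $S$ carry the topology of uniform convergence. Moreover, $T_{S,0}$ is nonexpansive.
\end{lemma}

\begin{proof}
As a function of $x^+$, the right side is a contraction $\Psi$ with constant $(1+aL)/2\le3/4$. If $\Psi'$ corresponds to other data and $w,w'$ are the fixed points of $\Psi,\Psi'$, then $\|w-w'\|\le4\|\Psi w-\Psi'w\|$. This gives the continuity. For $a=0$ we have $\|x^+-u^+\|\le\frac12\|x-u\|+\frac12\|x^+-u^+\|$, which gives the last claim.
\end{proof}

\begin{lemma}\label{step}
In the situation of Lemma \ref{wellposed}, let $p\in\Fix(S)$ and put
\[
m=\frac{x+x^+}2,\qquad y=Sm,\qquad r=m-y,\qquad \Lambda=\|Fp\|+L\|x-p\| .
\]
Then
\begin{gather}
\|x^+-y\|\le2a\Lambda,\qquad \|x^+-p\|\le\|x-p\|+4a\Lambda,\qquad \|x-Sx\|\le3\|r\|+4a\Lambda,\label{rough}\\
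\|x^+-p\|^2\le\|x-p\|^2-\|r\|^2-4a\ip{Fx}{x-p}+88a^2\Lambda^2 .\label{energy}
\end{gather}
\end{lemma}

\begin{proof}
Let $h=By-\gamma Qx$. Then $x^+=y-ah$, and since $m-x=x^+-m$,
\begin{equation}\label{ids}
m-x=-r-ah,\qquad y-x=-2r-ah .
\end{equation}
From $\|y-p\|\le\|m-p\|\le\frac12(\|x-p\|+\|y-p\|+a\|h\|)$ we get $\|y-p\|\le\|x-p\|+a\|h\|$. Hence
\[
\|h\|\le\|Fp\|+L\max\{\|y-p\|,\|x-p\|\}\le\Lambda+aL\|h\|,
\]
so $\|h\|\le2\Lambda$. These facts and $\|x-Sx\|\le\|r\|+2\|m-x\|$ give \eqref{rough}.

By \eqref{ids}, and because $\|m-r-p\|\le\|m-p\|$,
\begin{equation}\label{identity}
\|x^+-p\|^2-\|x-p\|^2=-4\ip{r+ah}{m-p},\qquad 2\ip r{m-p}\ge\|r\|^2 .
\end{equation}
Furthermore,
\begin{align*}
|\ip h{m-p}-\ip{Fx}{x-p}|&=|\ip h{m-x}+\ip{By-Bx}{x-p}|\\
&\le2\Lambda(\|r\|+2a\Lambda)+\Lambda(2\|r\|+2a\Lambda)=4\Lambda\|r\|+6a\Lambda^2 .
\end{align*}
Now \eqref{energy} follows from \eqref{identity} and $16a\Lambda\|r\|\le\|r\|^2+64a^2\Lambda^2$.
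\end{proof}

\begin{lemma}\label{select}
Let $S$ be nonexpansive, $\{\alpha_n\}$ admissible and $\{x_n\}$ a bounded orbit. Let $D\subset\Fix(S)$ be nonempty, bounded, closed and convex, and let $\ell=\limsup_nd(x_n,D)$. For every $\eps>0$ there are infinitely many $n$ such that
\[
d(x_n,D)^2\ge\ell^2-\eps,\qquad\|x_n-Sx_n\|\le\eps,\qquad\ip{Fx_n}{x_n-P_Dx_n}\le\eps .
\]
\end{lemma}

\begin{proof}
Put $V_n=d(x_n,D)^2$ and $g_n=\ip{Fx_n}{x_n-P_Dx_n}$. The sequence $\{g_n\}$ is bounded. Lemma \ref{step} with $p=P_Dx_n$ gives, for a constant $M$ and all large $n$,
\[
V_{n+1}\le V_n-\|r_n\|^2-4\alpha_ng_n+M\alpha_n^2,\qquad \|x_n-Sx_n\|\le3\|r_n\|+M\alpha_n .
\]
Suppose that the assertion fails for some $\eps$. Then every large $n$ with $V_n\ge\ell^2-\eps$ satisfies $g_n>\eps$ or $\|r_n\|\ge\eps/4$. By (C1) there is therefore an $N$ such that, for $n\ge N$,
\[
V_{n+1}\le V_n+\eps/2,\qquad\text{and}\qquad V_{n+1}\le V_n-\eps\alpha_n\ \text{ if }V_n\ge\ell^2-\eps .
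\]
By (C2), $V_n<\ell^2-\eps$ for some $n\ge N$. By induction $V_k\le\ell^2-\eps/2$ for all $k\ge n$, which contradicts the definition of $\ell$.
\end{proof}

\section{Exact Conditions for the General Viscosity Implicit Midpoint Rule}

Our main result is the following.

\begin{theorem}\label{main}
Let $H$ be a real Hilbert space, let $B,Q:H\to H$ be Lipschitz and let $\gamma>0$. The following statements are equivalent.
\begin{enumerate}
\item[(a)] $F=B-\gamma Q$ is strictly pseudomonotone and of class \Sp.
\item[(b)] For every nonexpansive $S:H\to H$ with $\Fix(S)\ne\emptyset$ and every admissible $\{\alpha_n\}$, each bounded orbit of \eqref{rule} converges strongly, and its limit is the unique solution of \eqref{VI}.
\item[(c)] For every firmly nonexpansive $S:H\to H$ with bounded range and every nonincreasing admissible $\{\alpha_n\}$ with $\alpha_0\le1/(2L)$, the orbit of \eqref{rule} converges strongly to a point that does not depend on $x_0$.
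\end{enumerate}
Moreover, for $S$ and $\{\alpha_n\}$ as in {\rm(b)}, all orbits are bounded if $S(H)$ is bounded or if
\begin{equation}\label{coercive}
\liminf_{\|x\|\to\infty}\frac{\ip{Fx}{x}}{\|x\|^2}>0 .
\end{equation}
\end{theorem}

The sequences in (c) satisfy (C3). Thus (a) is necessary even under all three conditions (C1)--(C3). We shall derive Theorem \ref{main} from the next result.

\begin{theorem}\label{compact}
Let $B,Q:H\to H$ be Lipschitz, $\gamma>0$ and $F=B-\gamma Q$.
\begin{enumerate}
\item[(i)] Suppose that $F$ is of class \Sp. If $S$ is nonexpansive with $\Fix(S)\ne\emptyset$ and $\{\alpha_n\}$ is admissible, then every bounded orbit is relatively compact in norm, and its cluster points lie in $\Fix(S)$.
\item[(ii)] Suppose that $F$ is not of class \Sp. Then there are a firmly nonexpansive $S$ with bounded range, a nonincreasing admissible $\{\alpha_n\}$ with $\alpha_0\le1/(2L)$, and a bounded orbit that is not relatively compact in norm.
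\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem \ref{compact}(i)]
Let $\{x_n\}$ be a bounded orbit. Let $H_0$ be the closed linear span of this orbit and of one fixed point of $S$, and let $K=\Fix(S)\cap H_0$. Choose a dense sequence $\{\xi_i\}$ in the separable convex set $K$, and put
\[
K_j=\operatorname{conv}\{\xi_1,\dots,\xi_j\},\qquad\chi_j=\limsup_{n\to\infty}d(x_n,K_j),\qquad\chi=\inf_j\chi_j .
\]
The sets $K_j$ are compact subsets of $\Fix(S)$. It suffices to prove that $\chi=0$, for then the orbit is totally bounded and $d(x_n,\Fix(S))\to0$.

Apply Lemma \ref{select} with $D=K_j$ and $\eps=1/j$. We obtain $n_1<n_2<\cdots$ such that $u_j=x_{n_j}$ and $p_j=P_{K_j}u_j$ satisfy
\begin{equation}\label{diag}
\|u_j-p_j\|^2\ge\chi^2-\frac1j,\qquad\|u_j-Su_j\|\le\frac1j,\qquad\ip{Fu_j}{u_j-p_j}\le\frac1j .
\end{equation}
From here on let $j$ run through a subsequence along which $u_j\rightharpoonup u$ and $\|u_j-u\|\to\sigma$. By Lemma \ref{standard}(i), $u\in K$.

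Fix $i$. For $w\in K_i$ we have
\[
\|u_j-w\|^2\ge\|u_j-u\|^2+2\ip{u_j-u}{u-w},
\]
and the last term tends to $0$ uniformly in $w\in K_i$. Hence $\sigma\le\liminf_jd(u_j,K_i)\le\chi_i$. Since $i$ is arbitrary, $\sigma\le\chi$.

The points $v_j=P_{K_j}u$ converge strongly to $u$. By \eqref{proj} and \eqref{diag},
\[
0\le\limsup_j\|p_j-v_j\|^2\le\limsup_j\big(\|u_j-v_j\|^2-\|u_j-p_j\|^2\big)\le\sigma^2-\chi^2\le0 .
\]
Therefore $\sigma=\chi$ and $p_j\to u$. Since $\{Fu_j\}$ is bounded, the last inequality in \eqref{diag} now gives $\limsup_j\ip{Fu_j}{u_j-u}\le0$. By \Sp{} we have $\sigma=0$, and so $\chi=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{compact}(ii)]
There is a sequence $u_l\rightharpoonup u$ with $\limsup_l\ip{Fu_l}{u_l-u}\le0$ and $\|u_l-u\|\to\beta>0$. The substitution $x=u+\beta\xi$ transforms \eqref{rule} into the same rule for the mappings
\[
\beta^{-1}B(u+\beta\,\cdot),\qquad\beta^{-1}Q(u+\beta\,\cdot),\qquad\beta^{-1}\big(S(u+\beta\,\cdot)-u\big).
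\]
It preserves Lipschitz constants and firm nonexpansiveness. So we may assume that $u=0$ and $\beta=1$. Since $F$ is Lipschitz, the vectors $e_l=u_l/\|u_l\|$ (finitely many being discarded) satisfy
\begin{equation}\label{bad}
\|e_l\|=1,\qquad e_l\rightharpoonup0,\qquad\limsup_l\ip{Fe_l}{e_l}\le0 .
\end{equation}
We shall make an orbit pass closer and closer to infinitely many $e_l$. It will move from one to the next while the parameters are negligible, and the divergence of $\sum\alpha_n$ will come from its stays near these vectors.

Let $U=\{x:\|x\|\le3\}$. Let $\mathcal C$ be the family of sets obtained by intersecting $U$ with finitely many (possibly no) half-spaces $\{x:\ip xb\le c\}$ with $c>0$. Let $\mathcal N$ be the set of firmly nonexpansive mappings $S:H\to U$ with $S0=0$. This set is convex, it is complete for the uniform distance $\|\cdot\|_\infty$, and it contains $P_D$ for each $D\in\mathcal C$.

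A \emph{program} is a mapping $S\in\mathcal N$ together with a finite, possibly empty, list
\[
1/(2L)\ge\alpha_0\ge\dots\ge\alpha_{N-1}>0 .
\]
Its \emph{end point} is the point $x_N$ that \eqref{rule} produces from $x_0=2e_1$. By Lemma \ref{wellposed}, the end point depends continuously on $S$ when the list is fixed.

\medskip\noindent
{\bf Step 1.} \emph{Let $C\in\mathcal C$, $v\in C$, $1\le\rho<\|v\|$ and $\eta>0$. For every sufficiently large $l$ there are sets $C\supset D_0\supset\dots\supset D_q$ in $\mathcal C$ such that}
\[
3e_l\in D_q,\qquad\|P_{D_q}\cdots P_{D_0}v-\rho e_l\|<\eta .
\]

Choose $q\ge2$ with $\rho<\|v\|\cos^q(\pi/(2q))$. Write the angle between $v$ and $e_l$ as $q\phi$, so that $\phi\to\pi/(2q)$ as $l\to\infty$. For large $l$ and $0\le j\le q$ put
\[
w_j=\frac{\sin((q-j)\phi)}{\sin(q\phi)}\,\frac v{\|v\|}+\frac{\sin(j\phi)}{\sin(q\phi)}\,e_l,\qquad y_j=\rho(\cos\phi)^{j-q}w_j .
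\]
The unit vectors $w_j$ divide the angle into $q$ equal parts, so $\ip{w_i}{w_j}=\cos((i-j)\phi)$. Also $y_q=\rho e_l$, and $1\le\|y_j\|\le\|y_0\|<\|v\|$ for large $l$.

As $l\to\infty$, each of the points $y_0,\dots,y_q,3e_l$ converges weakly to a point $sv$ with $0\le s<1$. Such a point satisfies every linear inequality defining $C$ strictly, because $\ip{sv}b\le sc<c$. Hence, for large $l$, all of $y_0,\dots,y_q,3e_l$ lie in $C$. For large $l$ we also have $\ip{3e_l}{w_0}\le1$, so they all lie in
\[
E=C\cap\{x:\ip x{w_0}\le\|y_0\|\} .
\]
Fix such an $l$. For $t\ge0$ and $0\le j\le q$ let
\[
E_j(t)=\{x\in E:\ip x{y_{i-1}-y_i}\le t\ \text{ for }1\le i\le j\} .
\]
For $1\le i\le j\le q$ we have
\[
\ip{w_j}{y_{i-1}-y_i}=-\|y_{i-1}\|\sin\phi\,\sin((j-i)\phi)\le0,
\]
with equality when $i=j$. Thus $y_j\in E_j(0)$ and $3e_l\in E_q(0)$. The characterization of projections now gives $P_{E_0(0)}v=y_0$ and $P_{E_j(0)}y_{j-1}=y_j$ for $j\ge1$. By Lemma \ref{standard}(ii) and the nonexpansiveness of projections, $P_{E_q(t)}\cdots P_{E_0(t)}v\to\rho e_l$ as $t\downarrow0$. For $t>0$ the sets $E_j(t)$ belong to $\mathcal C$, so we may take $D_j=E_j(t)$ with $t>0$ small.

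\medskip\noindent
{\bf Step 2.} \emph{Consider a program with mapping $S$ whose end point is at distance less than $\eta$ from some $v\in\Fix(S)$. Let $D\in\mathcal C$ with $D\subset\Fix(S)$. For every sufficiently small $\lambda>0$, the mapping $S'=(1-\lambda)S+\lambda P_D$ satisfies}
\begin{equation}\label{attract}
\Fix(S')=D,\qquad d(S'x,D)\le(1-\lambda)\,d(x,D)\quad(x\in H),
\end{equation}
\emph{and the list can be extended to give a program with mapping $S'$ whose end point is at distance less than $\eta$ from $P_Dv$.}

Since $S$ fixes $P_Dx$, we have $\|S'x-P_Dx\|=(1-\lambda)\|Sx-P_Dx\|\le(1-\lambda)d(x,D)$. This proves \eqref{attract}. Since $\|S'-S\|_\infty\le6\lambda$, the end point $x'$ of the program formed by $S'$ and the old list satisfies $\|x'-v\|<\eta$ when $\lambda$ is small.

Let $p=P_Dv$. On the segment $[p,v]$ the mapping $S$ is the identity and $P_D$ is constant, so $S'w=p+(1-\lambda)(w-p)$ there. By the uniqueness in Lemma \ref{wellposed},
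\[
T_{S',0}^{\,j}v=p+\Big(\frac{1-\lambda}{1+\lambda}\Big)^j(v-p)\to p\qquad(j\to\infty).
\]
As $T_{S',0}$ is nonexpansive, $\|T_{S',0}^{\,j}x'-p\|<\eta$ for some $j$. By continuity, $\|T_{S',a}^{\,j}x'-p\|<\eta$ for this $j$ and all small $a>0$. We append $j$ copies of such an $a$, chosen so small that the list remains nonincreasing.

\medskip\noindent
{\bf Step 3.} \emph{Put $M=\|F0\|+6L$ and $\kappa=64M^2$, and let $0<\delta\le1/(2\kappa)$. Let $e$ be a unit vector with $\ip{Fe}e\le\delta$. Suppose that $S'\in\mathcal N$ satisfies \eqref{attract} for some $\lambda\in(0,1)$, that $3e\in D$, and that $\|w_0-(1+\delta)e\|\le2\delta^2$. For an integer $J\ge1$ let $a=\delta/J$ and $w_j=T_{S',a}^{\,j}w_0$. Then}
\begin{equation}\label{hold}
\|w_J-e\|\le6M\delta,\qquad\|w_J-3e\|<2-\delta+\kappa\delta^2,\qquad\lim_{J\to\infty}d(w_J,D)=0 .
\end{equation}

Both $3e$ and $e$ are fixed points of $S'$, since $0$ is one. If $\|x-e\|\le1$, then the number $\Lambda$ in Lemma \ref{step} is at most $M$, both for $p=e$ and for $p=3e$. So \eqref{rough} with $p=e$ gives, by induction,
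\[
\|w_j-e\|\le2\delta+4Mja\le6M\delta\le1\qquad(0\le j\le J).
\]
This proves the first claim. It also yields
\begin{align*}
\ip{Fw_j}{3e-w_j}&=2\ip{Fe}e+2\ip{Fw_j-Fe}e+\ip{Fw_j}{e-w_j}\\
&\le2\delta+(\|F0\|+4L)\,6M\delta\le8M^2\delta .
\end{align*}
Summing \eqref{energy} with $p=3e$ over the $J$ steps, we obtain
\[
\|w_J-3e\|^2\le(2-\delta+2\delta^2)^2+120M^2\delta^2\le(2-\delta+2\delta^2+60M^2\delta^2)^2 ,
\]
and the second claim follows.

Finally, let $d_j=d(w_j,D)$. By \eqref{rough}, \eqref{attract} and the convexity of $d(\cdot,D)$, we have $d_{j+1}\le\frac{1-\lambda}2(d_j+d_{j+1})+2Ma$. Hence $d_{j+1}\le(1-\lambda)d_j+4Ma$, and so
\[
d_J\le(1-\lambda)^Jd_0+\frac{4M\delta}{\lambda J}\to0 .
\]

\medskip\noindent
{\bf Step 4.} Let $\delta_k=1/(2\kappa k)$ for $k\ge1$. Then
\[
\sum_k\delta_k=\infty,\qquad\delta_{k+1}\le\delta_k-\kappa\delta_k^2 .
\]
We construct programs $\Pi_k$ with mappings $S_k$ and end points $z_k$, points $v_k$ and numbers $\eps_k>0$ such that
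\begin{equation}\label{inv}
v_k\in\Fix(S_k)\in\mathcal C,\qquad\|v_k\|>1+\delta_k,\qquad\|z_k-v_k\|<\delta_k^2 .
\end{equation}
We begin with $S_1=P_U$, the empty list, $v_1=z_1=2e_1$ and $\eps_1=1$.

Suppose that stage $k$ is complete. Apply Step 1 with $C=\Fix(S_k)$, $v=v_k$, $\rho=1+\delta_k$ and $\eta=\delta_k^2$. By \eqref{bad} we may choose the index $l=l_k\ge k$ so that also $\ip{Fe_l}{e_l}\le\delta_k$. Next apply Step 2 to $D_0,\dots,D_q$ in turn, always with $\eta=\delta_k^2$ and with $\lambda$ small. This gives a program whose list extends that of $\Pi_k$ and whose end point is within $2\delta_k^2$ of $(1+\delta_k)e_l$. Its mapping $S_{k+1}$ satisfies \eqref{attract} with $D=D_q\ni3e_l$, and we can arrange that
\[
\|S_{k+1}-S_k\|_\infty\le\eps_k/2 .
\]
Now append $J$ copies of $\delta_k/J$, and call the result $\Pi_{k+1}$. By Step 3 we can take $J$ so large that the list is nonincreasing and $d(z_{k+1},D_q)<\delta_{k+1}^2$. Put $v_{k+1}=P_{D_q}z_{k+1}$. By \eqref{hold},
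\[
\|v_{k+1}-3e_l\|\le\|z_{k+1}-3e_l\|<2-\delta_{k+1} .
\]
Hence $\|v_{k+1}\|>1+\delta_{k+1}$, and \eqref{inv} holds for $k+1$. Also $\|z_{k+1}-e_{l_k}\|\le6M\delta_k$. To finish the stage, choose $0<\eps_{k+1}\le\eps_k/2$ so small that the end point of $\Pi_{k+1}$ moves by at most $\delta_k$ when $S_{k+1}$ is replaced by any member of $\mathcal N$ at distance at most $\eps_{k+1}$ from it.

The mappings $S_k$ converge uniformly to some $S\in\mathcal N$, and $\|S-S_k\|_\infty\le\eps_k$ for all $k$. The lists are initial segments of a single nonincreasing sequence $\{\alpha_n\}$. This sequence contains disjoint blocks with sums $\delta_1,\delta_2,\dots$, so it is admissible. Let $\{x_n\}$ be the orbit of $S$ starting from $2e_1$, and let $N_k$ be the length of the list of $\Pi_k$. Then
\[
\|x_{N_{k+1}}-e_{l_k}\|\le(6M+1)\delta_k\to0 .
\]
By \eqref{bad}, the sequence $\{x_{N_{k+1}}\}$ has no strongly convergent subsequence. The orbit is bounded, since the boundedness of $S(H)$ and \eqref{rule} give $\|x_{n+1}\|\le c+\frac12\|x_n\|$ for a constant $c$.
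\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
\emph{Boundedness.} If $S(H)$ is bounded, then as above $\|x_{n+1}\|\le c+\frac12\|x_n\|$ for all large $n$, and the orbit is bounded.

Now assume \eqref{coercive} and fix $p\in\Fix(S)$. Since $F$ is Lipschitz, there are $c,R>0$ such that $\ip{Fx}{x-p}\ge c(\|Fp\|+L\|x-p\|)^2$ whenever $\|x-p\|\ge R$. By \eqref{energy} and (C1), for all large $n$,
\begin{equation}\label{barrier}
\|x_n-p\|\ge R\quad\Longrightarrow\quad\|x_{n+1}-p\|\le\|x_n-p\| .
\end{equation}
If $\|x_n-p\|<R$, then $\|x_{n+1}-p\|\le R+4(\|Fp\|+LR)$ by \eqref{rough}. So \eqref{barrier} implies that the orbit is bounded.

\medskip
(a)$\Rightarrow$(b). Let $\{x_n\}$ be a bounded orbit. By Theorem \ref{compact}(i) it is relatively compact, and its set $\Omega$ of cluster points is a compact subset of $\Fix(S)$. Take any $w\in\Fix(S)$. The closed convex hull $D$ of $\Omega\cup\{w\}$ is compact by Mazur's theorem, and $D\subset\Fix(S)$. By Schauder's theorem, $P_D(I-F)$ has a fixed point $z\in D$. This means that
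\begin{equation}\label{VID}
\ip{Fz}{x-z}\ge0\qquad(x\in D).
\end{equation}
Lemma \ref{select}, applied to the set $\{z\}$, together with compactness gives a point $u\in\Omega$ with
\[
\|u-z\|=\limsup_n\|x_n-z\|,\qquad\ip{Fu}{u-z}\le0 .
\]
By \eqref{VID} and strict pseudomonotonicity, $u=z$. Hence $x_n\to z$. In particular $z$ does not depend on $w$, and \eqref{VID} with $x=w$ shows that $z$ solves \eqref{VI}. Any other point $z'\in\Fix(S)$ satisfies $\ip{Fz}{z'-z}\ge0$, hence $\ip{Fz'}{z-z'}<0$, so it is not a solution.

\medskip
(b)$\Rightarrow$(c). A nonexpansive mapping with bounded range has a fixed point, and all its orbits are bounded.

\medskip
(c)$\Rightarrow$(a). By Theorem \ref{compact}(ii), $F$ is of class \Sp. Suppose that it is not strictly pseudomonotone. Then there are $u\ne v$ with
\[
\ip{Fu}{v-u}\ge0,\qquad\ip{Fv}{u-v}\ge0 .
\]
Call an end point $p$ of a segment \emph{stable} if $Fp=0$, or if $\ip{Fw}{w-p}\ge0$ for all points $w$ of the segment near $p$. We first find a nondegenerate segment $K$ with two stable end points.

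If $\ip{Fw}{v-u}=0$ for all $w\in[u,v]$, take $K=[u,v]$. Otherwise, after interchanging $u$ and $v$ if necessary, $\ip{Fw}{w-u}<0$ for some $w$ strictly between $u$ and $v$. For small $t>0$ the point $v'=w+tFu$ satisfies
\[
\ip{Fv'}{u-v'}>0,\qquad\ip{Fu}{v'-u}\ge t\|Fu\|^2 .
\]
By the continuity of $F$, both end points of $K=[u,v']$ are then stable.

Take $S=P_K$ and $\alpha_n=\eps/(n+1)$ with $0<\eps\le1/(2L)$. Let $\rho>0$ be less than half the length of $K$, and so small that ``near $p$'' above covers all points of $K$ within $\rho$ of $p$. We claim that, for small $\eps$, the orbit starting at an end point $p$ stays within $\rho$ of $p$. The orbits from the two end points then have no common limit, contrary to (c).

If $Fp=0$, the orbit is constant. Otherwise put $M=\|Fp\|+L\rho$ and suppose that $\|x_j-p\|\le\rho$ for all $j\le n$. We have $x_0\in K$, and \eqref{rough} gives $d(x_j,K)\le2M\alpha_{j-1}\le4M\alpha_j$ for $1\le j\le n$. The function $x\mapsto\ip{Fx}{x-p}$ is $2M$-Lipschitz on the closed ball of radius $\rho$ about $p$. It is nonnegative at $P_Kx_j$, which lies in that ball. Hence $\ip{Fx_j}{x_j-p}\ge-8M^2\alpha_j$ for $j\le n$. Summing \eqref{energy}, we get
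\[
\|x_{n+1}-p\|^2\le120M^2\sum_{j=0}^\infty\alpha_j^2\le240M^2\eps^2 .
\]
If $240M^2\eps^2\le\rho^2$, the claim follows by induction.
\end{proof}

We turn to consequences in which boundedness is not assumed. Say that the rule \eqref{rule} is \emph{universally convergent} for $(B,Q,\gamma)$ if, for every nonexpansive $S$ with $\Fix(S)\neq\emptyset$ and every admissible $\{\alpha_n\}$, problem \eqref{VI} has a unique solution and every orbit converges strongly to it. Orbits exist by Lemma \ref{wellposed}, so Theorem \ref{main} shows that (a) is necessary for this, and that (a) and \eqref{coercive} together are sufficient.

\begin{corollary}\label{known}
Suppose that for each $\eps>0$ there is $c_\eps>0$ such that $\ip{Fx-Fy}{x-y}\ge c_\eps\|x-y\|^2$ whenever $\|x-y\|\ge\eps$. Then \eqref{rule} is universally convergent.
\end{corollary}

\begin{proof}
Strict pseudomonotonicity and \eqref{coercive} are immediate. If $u_k\rightharpoonup u$, then $\ip{Fu}{u_k-u}\to0$, and \Sp{} follows as well.
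\end{proof}

With $c_\eps=\bar\gamma-\gamma\alpha$ we recover the convergence theorem of \cite{Rizvi}, without (C3) and without the restriction $\bar\gamma<\gamma\alpha+1$. The choice $B=I$, $\gamma=1$ gives the rule of \cite{XAS} for mappings of $H$. The next corollary settles the limiting value $\gamma=\bar\gamma/\alpha$, which is excluded in \cite{MX,Rizvi}. It covers the rule of \cite{XAS} with an arbitrary nonexpansive $Q$.

\begin{corollary}\label{critical}
Let $B$ be linear, self-adjoint and strongly positive with constant $\bar\gamma$, and let $\gamma\Lip(Q)\le\bar\gamma$. Then \eqref{rule} is universally convergent if and only if $F$ is strictly pseudomonotone, is of class \Sp, and has a zero.
\end{corollary}

\begin{proof}
Necessity follows from Theorem \ref{main} and from \eqref{VI} with $S=I$. For sufficiency it is enough to prove \eqref{barrier} for a given $p\in\Fix(S)$.

Let $Fz_0=0$, $B_0=B-\bar\gamma I$ and $E(x)=\ip{Fx}{x-z_0}$. The operator $B_0$ is self-adjoint with $0\le B_0\le LI$, and $F-B_0=\bar\gamma(I-N)$ with $N=\gamma Q/\bar\gamma$ nonexpansive. Hence $F$ is monotone and
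\begin{equation}\label{coco}
E(x)\ge\frac1L\|B_0(x-z_0)\|^2+\frac1{2\bar\gamma}\|Fx-B_0(x-z_0)\|^2 .
\end{equation}
The number $\mu=\inf\{E(x):\|x-z_0\|=1\}$ is positive. Indeed, otherwise there are $u_k\rightharpoonup u$ with $\|u_k-z_0\|=1$ and $E(u_k)\to0$. Then $Fu_k\to0$ by \eqref{coco}, and so $u_k\to u$ by \Sp. This gives $u\ne z_0$ and $E(u)=0$, contrary to strict pseudomonotonicity.

By monotonicity, $E(x)\ge\mu\|x-z_0\|$ for $\|x-z_0\|\ge1$. Thus $E(x)\to\infty$ as $\|x\|\to\infty$. Put $W=W(x)=\|Fx\|+\|B_0(x-p)\|$. By \eqref{coco}, as $\|x\|\to\infty$ we have $W=O(\sqrt{E(x)})$ and $\ip{Fx}{x-p}=E(x)+O(\sqrt{E(x)})$. So there are $c,R>0$ with
\[
\ip{Fx}{x-p}\ge cW^2\qquad\text{whenever }\|x-p\|\ge R .
\]

Consider one step from such an $x$ with $aL\le1/256$, in the notation of Lemma \ref{step} and its proof. From $h=Fx+B(y-x)$ and \eqref{ids} we get $\|h\|\le2W+4L\|r\|$. Hence $\|m-x\|$ and $\|y-x\|$ are at most $s=4\|r\|+2aW$. The same two relations give
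\[
(1+a\bar\gamma)(r+ah)=(1-a\bar\gamma)r+aFx+aB_0(y-x).
\]
By \eqref{identity}, the inequality $\bar\gamma\le L$ and the self-adjointness of $B_0$,
\[
(1+a\bar\gamma)\big(\|x^+-p\|^2-\|x-p\|^2\big)\le-\|r\|^2-4a\ip{Fx}{x-p}+4asW+4aLs^2 .
\]
Here $4asW\le\frac12\|r\|^2+136a^2W^2$ and $4aLs^2\le\frac12\|r\|^2+a^2W^2$. The right side is therefore at most $-a(4c-137a)W^2$, which is nonpositive for small $a$. This proves \eqref{barrier}.
\end{proof}

\begin{corollary}\label{affine}
If $F$ is affine, then \eqref{rule} is universally convergent if and only if $F$ is strongly monotone. In particular, for bounded linear $B$ and constant $Q$, it is universally convergent if and only if $B$ is strongly positive.
\end{corollary}

\begin{proof}
Sufficiency is contained in Corollary \ref{known}. Conversely, $F$ satisfies (a), and the choice $S=I$ gives a zero $z_0$. So $Fx=A(x-z_0)$ with $A$ bounded and linear, and strict pseudomonotonicity gives $\ip{Av}v>0$ for $v\ne0$. If $A$ were not strongly positive, there would be unit vectors $v_k\rightharpoonup v$ with $\ip{Av_k}{v_k}\to0$. A nonnegative continuous quadratic form is weakly lower semicontinuous, so $v=0$. The sequence $z_0+v_k$ then violates \Sp.
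\end{proof}

\begin{remark}\label{nonuniform}
Condition (a) does not imply monotonicity, as $Fx=x/(1+\|x\|^2)$ shows. Nor does it imply any uniform estimate at the solution. Let $H=\mathbb R\times\ell^2$, let $\{b_k\}$ be the standard basis of $\ell^2$, and let $G$ be the diagonal operator with $Gb_k=\frac k{k+1}b_k$. Take $B=I$, $\gamma=1$ and $Q(s,v)=(2\|Gv\|,0)$. If $x-x'=(t,w)\ne0$, then
\[
\ip{Fx-Fx'}{x-x'}\ge(|t|-\|Gw\|)^2+\|w\|^2-\|Gw\|^2>0 .
\]
Also $F$ is of class \Sp, because the range of $Q$ lies in a line. Let $S$ be the projection onto the ball of radius $2$ about $0$. By Theorem \ref{main}, all orbits converge strongly to $z=0$. Yet the fixed points $u_k=(1,b_k)$ satisfy $\|u_k-z\|=\sqrt2$ and $\ip{Fu_k}{u_k-z}\to0$.
\end{remark}

\begin{remark}\label{unb}
The word ``bounded'' cannot be deleted from (b). Let $H=\mathbb R^2$, $B=S=I$, $\gamma=1$ and $Q=I-F$, where $Fx=\mathcal Rx+x/\sqrt{1+\|x\|^2}$ and $\mathcal R$ is the rotation by $\pi/2$. Then (a) holds, and \eqref{rule} reads $x_{n+1}=x_n-\beta_nFx_n$ with $\beta_n=2\alpha_n/(1+\alpha_n)$. Choose the admissible sequence for which $\beta_n=(n+2)^{-1/3}$, and put $\pi_n=\prod_{j<n}(1+\beta_j^2)^{1/2}$. Since $\|x_{n+1}\|\ge(1+\beta_n^2)^{1/2}\|x_n\|-\beta_n$, we have
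\[
\|x_n\|\ge\pi_n\Big(\|x_0\|-\sum_{j\ge0}\frac{\beta_j}{\pi_{j+1}}\Big).
\]
As $\log\pi_n$ has order $n^{1/3}$, the series converges, and the orbit is unbounded when $\|x_0\|$ is large.
\end{remark}

\begin{remark}
For $B=Q=I$ and $\gamma=1$ we have $F=0$, which is not of class \Sp{} when $\dim H=\infty$. By Theorem \ref{compact}(ii), the scheme $x_{n+1}=\alpha_nx_n+(1-\alpha_n)S(\frac{x_n+x_{n+1}}2)$ can then fail to converge strongly under (C1)--(C3). Thus \cite[Corollary 3.2]{Rizvi}, which is obtained there by taking $Q=I$, does not hold in infinite dimensions.
\end{remark}

\section{Applications}

We revisit the three problems considered in \cite{XAS,Rizvi}. In this section $F=B-\gamma Q$ satisfies condition (a) of Theorem \ref{main}, and $\{\alpha_n\}$ is admissible.

\subsection{Variational inequalities}

Let $K\subset H$ be nonempty, closed and convex. Let $A:H\to H$ satisfy $\ip{Ax-Ay}{x-y}\ge\mu\|Ax-Ay\|^2$ for some $\mu>0$ and all $x,y$. Put
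\[
\Sigma=\{x^*\in K:\ip{Ax^*}{x-x^*}\ge0\text{ for all }x\in K\}.
\]
For $0<\lambda\le2\mu$ the mapping $S=P_K(I-\lambda A)$ is nonexpansive, its range lies in $K$, and $\Fix(S)=\Sigma$. Theorem \ref{main} therefore gives the following.

\begin{theorem}
Suppose that $K$ is bounded, or that $\Sigma\neq\emptyset$ and \eqref{coercive} holds. If $0<\lambda\le2\mu$, then every sequence satisfying
\[
x_{n+1}=\alpha_n\gamma Qx_n+(I-\alpha_nB)P_K(I-\lambda A)\Big(\frac{x_n+x_{n+1}}2\Big)
\]
converges strongly to the unique $z\in\Sigma$ with $\ip{Fz}{x-z}\ge0$ for all $x\in\Sigma$.
\end{theorem}

If $F=\nabla\varphi$ with $\varphi$ convex, then $z$ minimizes $\varphi$ over $\Sigma$. Strong convexity of $\varphi$ is not required.

\subsection{Fredholm integral equations}

Let $g\in L^2[0,1]$, and let $\Phi:[0,1]^2\times\mathbb R\to\mathbb R$ be continuous and $1$-Lipschitz in its last variable. By the Cauchy--Schwarz inequality,
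\[
(Sx)(t)=g(t)+\int_0^1\Phi(t,s,x(s))\,ds
\]
defines a nonexpansive mapping of $L^2[0,1]$. Suppose that $\Phi$ is bounded, or that the integral equation $x=Sx$ is solvable and \eqref{coercive} holds. Then every orbit of \eqref{rule} converges in $L^2[0,1]$ to the solution of this equation that is determined by \eqref{VI}.

\subsection{Periodic solutions of evolution equations}

Consider the equation $u'+A(t)u=f(t,u)$ in $H$, with data of period $\omega$ in $t$. As in Browder's setting \cite{Browder65}, assume that each initial value determines a unique mild solution, and that the period map $\mathcal P:u(0)\mapsto u(\omega)$ is nonexpansive and sends a closed ball $\mathcal B$ into itself. Then $S=\mathcal P\circ P_{\mathcal B}$ is nonexpansive with bounded range, and its fixed points are the initial values in $\mathcal B$ of the $\omega$-periodic solutions. By Theorem \ref{main}, every orbit of \eqref{rule} converges strongly to the one that solves \eqref{VI}. No coercivity of $F$ is needed.

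\vspace{.5cm}
\noindent{\bf Conclusion:}
For Lipschitz data, two properties of $B-\gamma Q$ govern the bounded orbits of the general viscosity implicit midpoint rule. The condition \Sp{} is equivalent to their relative compactness. Together with strict pseudomonotonicity it is equivalent to their strong convergence to the unique solution of \eqref{VI}. Both equivalences concern all nonexpansive mappings and all admissible parameters at once. We have not determined the exact condition for a single prescribed sequence such as $\alpha_n=1/(n+2)$.

\end{document}
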